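# Coresets for Vertical Federated Regression: Upper and Lower Bounds of Order $d^{3/2}/\varepsilon^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), the $d$ features of $n$ data points are divided among $T$ parties. Huang, Li, Sun and Zhao constructed $\varepsilon$-coresets for regularized linear regression in this model with $\tilde O(Td^3/(\gamma^2\varepsilon^2))$ communication, where $\gamma$ depends on the data and can be zero. For arbitrary data, we construct coresets of size $O(d\log d/\varepsilon^2)$ with $\tilde O(d^2+\min\{T,\sqrt d\}\,d/\varepsilon^2)$ communication. We also prove that randomized interactive schemes need $\tilde\Omega(\sqrt T\,d/\varepsilon^2)$ bits. For $T=\Theta(d)$ and $\varepsilon\le d^{-1/4}$, the complexity is therefore $\tilde\Theta(d^{3/2}/\varepsilon^2)$, a factor $\sqrt d$ below the cost of known sketching methods. A separate, elementary argument improves the bound of Huang et al. for $k$-means.

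## 1 Introduction

Federated learning trains a model on data held by several parties that communicate through a server. In its vertical form, every party holds some of the features of every data point. Even the loss of one point then depends on all parties, and the cost of training tends to grow with the number $n$ of points.

Huang et al. [14] proposed to compute first a *coreset*, a small weighted set of indices that preserves the loss of every model. For regularized linear regression, their Theorem 4.2 gives size $m=\tilde O(d^3/(\gamma^2\varepsilon^2))$ and communication $O(mT)$. Here $\gamma$ is the least singular value of the matrix formed by orthonormal bases of the parties' column spaces. One feature shared by two parties already makes $\gamma=0$.

The assumption can be avoided with leverage score samplers for turnstile streams [11, 16, 21, 22], since each party can sketch its own columns. These sketches store a $d$-dimensional vector for each sample, so $d/\varepsilon^2$ samples cost at least $d^2/\varepsilon^2$ numbers. Up to logarithms, this is also the cost of estimating the covariance matrix of evenly split data, even with interaction [25]. A coreset, however, consists only of indices and weights. We therefore ask:

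> *How much communication does the server need to find a coreset of arbitrary vertically partitioned data?*

**Our contribution.** Throughout, $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, including $\log n$.

1. We give a one-round scheme for regression with $\tilde O(d^2+d^{3/2}/\varepsilon^2)$ communication and no data assumption (Theorem 4.2). It rests on the fact that a Gaussian sketch with $\tilde O(d+\sqrt d/\phi)$ rows determines all leverage scores up to a constant factor and an additive error $\phi$. Heavy-hitter sketches use about $d/\phi$ rows for this task.
2. We prove a lower bound of $\tilde\Omega(\sqrt T\,d/\varepsilon^2)$ bits for randomized schemes with any number of rounds, even if the coreset may contain $n/100$ points (Theorem 4.1). Thus the exponent $3/2$ is optimal. The regression lower bound in [14] concerns only deterministic schemes.
3. For $k$-means, under the assumption of [14], we reduce the communication in their Theorem 5.2 by a factor of order $T\min\{\tau,k\}$ (Theorem 5.1).

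| Regression | Data assumption | Size | Communication |
|---|---|---|---|
| Huang et al. [14] | $\gamma>0$ | $\tilde O(d^3/(\gamma^2\varepsilon^2))$ | $\tilde O(Td^3/(\gamma^2\varepsilon^2))$ |
| Turnstile samplers | none | $\tilde O(d/\varepsilon^2)$ | at least $d^2/\varepsilon^2$ |
| Theorem 4.2 | none | $O(d\log d/\varepsilon^2)$ | $\tilde O(d^2+\min\{T,\sqrt d\}d/\varepsilon^2)$ |
| Theorem 4.1 | none | up to $n/100$ | $\tilde\Omega(\sqrt T d/\varepsilon^2)$ |

The bound $\tilde O(d^2+Td/\varepsilon^2)$ contained in the third row follows from standard ideas. The new regression results are the $d^{3/2}$ bound and the lower bounds. They do not match for all parameters, and Section 6 describes the remaining gaps.

### 1.1 More related works

**Vertical federated learning.** Shit et al. [27] obtain smaller VFL coresets by exploiting the regularizer, and also treat logistic regression. Our coreset is valid for all regularizers at once, including zero, and does not shrink under strong regularization. Li, Lin and Woodruff [20] study the cost of finding one approximate regression solution from additively shared data.

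**Leverage score sampling.** Combining geometric subsampling with the recovery of high-leverage rows follows Kapralov et al. [16]; see [3] for a recent use. Our second estimator uses the random projection method of [11]. Our first is the adjusted $R^2$ statistic, applied to the columns of the sketching matrix. Its $\sqrt d$ fluctuation is familiar from signal detection in regression [15, 17]. We know of no earlier use of it to shorten sketches for row sampling.

**Communication lower bounds.** Our hard rows follow a Gaussian Forrelation distribution [1]. We borrow Gaussian interpolation from Bansal and Sinha [4], the martingale of conditional means from Girish et al. [13], and conditioning to obtain independent inputs from [5]. Lemma B.1 adapts the method of the Gap-Hamming lower bounds [6, 26]. The one-round $d^2$ bound builds on the one-way hardness of rank [7].

## 2 Problem Formulation/Model

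**Vertical federated learning model.** The columns of $X\in\mathbb R^{n\times d}$ are divided among $T$ parties, where $2\le T\le d$, and party $T$ also holds the labels $y\in\mathbb R^n$. Write $A=[X,y]$, with rows $a_i$. Let $A^{(j)}$ be the columns of party $j$, and $A_I$ the rows indexed by $I$.

Parties communicate only with the server. As in [14], sending one number costs one unit. We allow shared randomness, and we state lower bounds in bits. Remark 4.5 reconciles these conventions. A scheme is *one-round* if each party sends one message and the server sends none.

**Definition 2.1 (Coresets for VRLR and VKMC).** A set $S\subseteq[n]$ with weights $w_i\ge0$ is an $\varepsilon$-coreset for vertical regularized linear regression (VRLR) with regularizer $R\ge0$ if, for every $\theta\in\mathbb R^d$,
$$\sum_{i\in S}w_i(x_i^\top\theta-y_i)^2+R(\theta)\in(1\pm\varepsilon)\big(\|X\theta-y\|^2+R(\theta)\big).$$
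It is an $\varepsilon$-coreset for vertical $k$-means clustering (VKMC) if, for every set $\mathcal C$ of $k$ centers,
$$\sum_{i\in S}w_i\operatorname{dist}(x_i,\mathcal C)^2\in(1\pm\varepsilon)\sum_{i\in[n]}\operatorname{dist}(x_i,\mathcal C)^2 .$$

**Problem 1 (Coreset construction [14]).** Compute a small $\varepsilon$-coreset at the server with as little communication as possible.

Some size restriction is needed, since $S=[n]$ requires no communication.

**Leverage scores.** Let $r\le d+1$ be the rank of $A$. Let $U\in\mathbb R^{n\times r}$, with rows $u_i$, be an orthonormal basis of its column space. The leverage scores $s_i=\|u_i\|^2$ sum to $r$. If
$$\Big\|\sum_{i\in S}w_iu_iu_i^\top-I\Big\|\le\varepsilon,\tag{1}$$
then $(S,w)$ is an $\varepsilon$-coreset for VRLR for every $R\ge0$.

## 3 A Unified Scheme for VFL Coresets via Repeated Halving

This section reduces regression coresets to estimating leverage scores with an additive error. Fix $\varepsilon,\delta\in(0,1/2)$ and a small absolute constant $c>0$, and put
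$$L=\lceil\log_2n\rceil,\quad \lambda=\log\frac{nd}\delta,\quad \psi=\frac c{\log(d/\delta)},\quad \phi=\varepsilon^2\psi,\quad b=\Big\lceil\frac{96(d+1)}\psi\Big\rceil .$$
Using shared independent uniform signs $\xi_{i,\ell}$, define $I_0=[n]$ and $I_{\ell+1}=\{i\in I_\ell:\xi_{i,\ell}=1\}$. Call $K\subseteq I_\ell$ *admissible* at level $\ell$ if
$$|I_\ell\setminus K|\le b\qquad\text{and}\qquad 2^\ell\sum_{i\in K}u_iu_i^\top\preceq3I .$$

**Definition 3.1 (Score estimator).** A score estimator consists of an optional setup, which fails with probability at most $\delta/4$, and one sketch for each level $\ell<L$. The sketch depends on $A$, $I_\ell$, the setup and fresh randomness. All randomness of the estimator is independent of the signs. Given a successful setup, a fixed $I_\ell$ and a fixed admissible $K$, the server computes from the sketch numbers $\hat x_{i,\ell}$ such that, with probability at least $1-\delta/(4L)$,
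$$2^\ell s_i-\phi/2\le\hat x_{i,\ell}\le8\cdot2^\ell s_i+\phi/2\qquad\text{for all }i\in K.\tag{2}$$

The parties do not know $K$, so all levels can be sketched at once. Algorithm 1 then runs entirely at the server. The set $J_\ell$ holds the undecided rows. The larger set $K_\ell$ omits only the few rows heavy enough to distort the estimates.

**Algorithm 1: Repeated halving with two thresholds**

1. Set $J_0=K_0=[n]$ and $S=\emptyset$.
2. For $\ell=0,\dots,L-1$:
   - Compute $\hat x_{i,\ell}$ for $i\in K_\ell$, using $0$ if the computation is undefined.
   - Add each $i\in J_\ell$ with $\hat x_{i,\ell}\ge\phi$ to $S$, with weight $2^\ell$.
   - Set $J_{\ell+1}=\{i\in J_\ell\cap I_{\ell+1}:\hat x_{i,\ell}<\phi\}$.
   - Set $K_{\ell+1}=\{i\in K_\ell\cap I_{\ell+1}:\hat x_{i,\ell}<\psi\}$.
3. Add each $i\in J_L$ to $S$ with weight $2^L$, and return $(S,w)$.

**Theorem 3.2 (Guarantee of Algorithm 1).** For any score estimator, with probability at least $1-\delta$, the output satisfies (1) and $|S|=O(\varepsilon^{-2}d\log(d/\delta))$.

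The proof is in Appendix A.

## 4 Coreset Construction for VRLR

We state the lower bounds first and then give the schemes. The proofs are in Appendix B.

**Communication complexity lower bound for VRLR.** Call the partition *balanced* if every party holds at least $\lfloor d/T\rfloor$ features.

**Theorem 4.1 (Randomized lower bounds for VRLR).** There is a constant $\varepsilon_0>0$ with the following property. Let $d\ge32$, $\varepsilon\le\varepsilon_0$, $n\ge d/\varepsilon^2$ and $R=0$, and fix a balanced partition. Suppose a randomized scheme uses at most $\Lambda$ bits. Suppose also that, on every input with integer entries of magnitude at most $n^{13}$, it outputs with probability at least $0.9$ an $\varepsilon$-coreset of size at most $m\le n/100$. Then:

- (a) $\Lambda=\Omega\big(\sqrt{T/\log T}\cdot d/\varepsilon^2\big)$.
- (b) If success also requires every party to output $S$, then $\Lambda=\Omega(Td/\varepsilon^2)$.
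- (c) Either $m=\Omega(d/\varepsilon^2)$ or $\Lambda=\Omega(d^2/\varepsilon^2)$.
- (d) If the scheme is one-round, then $\Lambda=\Omega(d^2)$.

In the hard instance, most rows nearly satisfy a system of linear relations, each involving $\Omega(T)$ parties. About $d/\varepsilon^2$ planted rows violate these relations. We show that a cheap scheme must select a constant fraction of the planted rows, and that this costs $\tilde\Omega(\sqrt T)$ bits per row.

**Communication-efficient coreset construction for VRLR.** Our main upper bound is the following.

**Theorem 4.2 (Coresets for VRLR without data assumptions).** For every dataset and every partition, the server can construct, with probability at least $1-\delta$, an $\varepsilon$-coreset for VRLR of size $O(\varepsilon^{-2}d\log(d/\delta))$ in either of two ways:

- (a) in one round, with $O(d^2\lambda^2+d^{3/2}\varepsilon^{-2}\lambda^3)$ units;
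- (b) with two messages from each party and $O(d^2+Td\,\varepsilon^{-2}\lambda^4)$ units in total.

**Corollary 4.3 (Tight regimes).** In the setting of Theorem 4.1, let $n\ge Cd\log d/\varepsilon^2$ for a large constant $C$. The communication complexity is:

- $\tilde\Theta(d^2+d^{3/2}/\varepsilon^2)$ for one-round schemes, if $T=\Theta(d)$;
- $\tilde\Theta(d^{3/2}/\varepsilon^2)$ for arbitrary schemes, if $T=\Theta(d)$ and $\varepsilon\le d^{-1/4}$;
- $\tilde\Theta(Td/\varepsilon^2)$ for every $T$, if all parties must learn $S$ and $\varepsilon\le\sqrt{T/d}$.

Theorem 4.2(a) relies on the next lemma. The server does not try to recover row $i$. It only measures how close the $i$-th column of the sketching matrix is to the column space of the sketch.

**Lemma 4.4 (Leverage scores from a short sketch).** Let $B$ have rank $r$ and leverage scores $\beta_i$. Let $G$ be a standard Gaussian matrix with $m_0\ge2r$ rows and columns $g_i$, and let $P$ be the orthogonal projector onto the column space of $GB$. Put
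$$\hat\beta_i=\frac{\|Pg_i\|^2-r}{m_0-r}.$$
For each $i$ and $t\ge1$, with probability at least $1-6e^{-t}$,
$$|\hat\beta_i-\beta_i|\le\frac{\beta_i}4+O\Big(\frac{\sqrt{rt}+t}{m_0}\Big).$$

**Algorithm 2: One-round score estimator at level $\ell$**

1. Let $m_0=\lceil C(d+(\sqrt{d\lambda}+\lambda)/\phi)\rceil$ for a large constant $C$. Draw shared standard Gaussian matrices $G_\ell,G'_\ell$ with $m_0+b$ rows. Denote the columns of $G'_\ell$ by $g_i$, $i\in I_\ell$.
2. Party $j$ sends its columns of $Y_\ell=G_\ell A+2^{\ell/2}G'_\ell A_{I_\ell}$.
3. Given $K$, the server chooses a matrix $Q$ with $m_0$ orthonormal columns, all orthogonal to $\{g_i:i\in I_\ell\setminus K\}$. The choice depends on these vectors only.
4. Let $P$ be the projector onto the column space of $Q^\top Y_\ell$, whose rank is almost surely $r$. For $i\in K$, return $\hat x_{i,\ell}=6(\|PQ^\top g_i\|^2-r)/(m_0-r)$.

**Remark 4.5 (Bits and shared randomness).** Suppose the entries are integers, and their magnitudes, $d$, $1/\varepsilon$ and $1/\delta$ are all at most $n^{O(1)}$. Then Theorem 4.2 holds with units of $O(\log n)$ bits, with $d^2\lambda$ in place of $d^2$ in (b). Appendix B.3 proves this. By Newman's theorem [23], the shared randomness can then be replaced by an $O(\log n)$-bit seed sent to each party, at an extra failure probability $\delta$.

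**Remark 4.6 (Bounds independent of $n$).** Under the assumption $\gamma>0$, the factors $\log n$ can be removed. The proof of [14, Lemma E.2] shows that $s_i$ is at most $\gamma^{-2}$ times the sum of the local leverage scores of row $i$. By the matrix Chernoff bound [29], their algorithm already satisfies (1) with error $\varepsilon/3$ after $O(\gamma^{-2}\varepsilon^{-2}d\log(d/\delta))$ samples. Broadcast this sample and apply Theorem 4.2 to its reweighted rows. The size is $O(\varepsilon^{-2}d\log(d/\delta))$ and the communication is $\tilde O(d^2+Td/(\gamma^2\varepsilon^2))$, with no dependence on $n$.

## 5 Coreset Construction for VKMC

For $k$-means, [14, Theorem 5.1] shows that a data assumption is necessary. We keep theirs: some unknown party $t$ satisfies
$$\|x_i-x_{i'}\|^2\le\tau\|x_i^{(t)}-x_{i'}^{(t)}\|^2\qquad\text{for all }i,i'.\tag{3}$$

We make two changes to their algorithm. First, $\tau$ multiplies only the distance terms of the scores, as the approximation ratio does in offline sensitivity bounds [2]. Second, we sample by the maximum of the local scores, using coordinated sampling [8]. The server then learns a weight without querying every party.

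Let $\mathcal G=T(\alpha\tau+k)$, where $\alpha$ is the ratio of a local $k$-means algorithm. Let $D=O(dk\log2k)$ be the dimension parameter of sensitivity sampling, which [14] takes to be $dk$.

**Algorithm 3: Coordinated sampling for VKMC**

1. Party $j$ computes an $\alpha$-approximate clustering of its data, of cost $\Delta$. Let $\rho_i$ be the cost of point $i$, let $B_i$ be its cluster, and let $\bar\rho_i$ be the average cost in $B_i$. With $0/0=0$, it sets $g_i^{(j)}=4\alpha\tau(\rho_i+\bar\rho_i)/\Delta+2/|B_i|$.
2. Let $\mathcal N_1,\dots,\mathcal N_n$ be shared independent unit-rate Poisson processes, and let $\mu=C\varepsilon^{-2}(D\log\mathcal G+\log(1/\delta))$. Party $j$ sends $(i,g_i^{(j)})$ whenever $\mathcal N_i(\mu g_i^{(j)})\ge1$.
3. For each reported $i$, the server takes the largest reported score $g_i$ and sets $w_i=\mathcal N_i(\mu g_i)/(\mu g_i)$.

**Theorem 5.1 (Coresets for VKMC).** Under (3), with probability at least $1-\delta$, Algorithm 3 returns an $\varepsilon$-coreset for VKMC, and both its size and the total communication are $O(\varepsilon^{-2}\mathcal G(D\log\mathcal G+\log(1/\delta)))$.

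The communication bound in [14] has the leading factor $\alpha\tau kT^2$ in place of $\mathcal G$. The proof is in Appendix C.

## 6 Conclusion and Future Directions

A server can find a regression coreset with less communication than it needs to learn the covariance matrix. The size in Theorem 4.2 is within $O(\log d)$ of optimal for schemes using $o(d^2/\varepsilon^2)$ bits. The saving from $T$ to $\sqrt d$ applies to Problem 1, where only the server needs the coreset. By Theorem 4.1(b), it is unavailable when every party must be informed.

Two gaps remain. For intermediate $T$, the factors $\sqrt T$ and $\min\{T,\sqrt d\}$ differ by up to $d^{1/4}$. Also, the additive $d^2$ term is shown to be necessary only for one-round schemes. We claim no optimality for Theorem 5.1, and we have not studied what the sketches reveal about the raw data.

# Appendix

We use the following standard facts.

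- **(F1) Chernoff [29].** Let $V$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $a$. For $t\ge6\|\mathbb EV\|$, we have $\Pr[\|V\|\ge t]\le r2^{-t/a}$. This includes the scalar case.
- **(F2) Freedman [28].** Let $M_\ell$ be a symmetric $r\times r$ martingale starting at $0$, with increments of norm at most $a$ and total predictable quadratic variation $W$. Then $\Pr[\max_\ell\|M_\ell\|\ge\eta,\ \|W\|\le v]\le2r\exp(-\eta^2/(2v+2a\eta/3))$.
- **(F3) Gaussian norms [19].** Let $t\ge1$. With probability at least $1-2e^{-t}$, $|\chi^2_m-m|\le2\sqrt{mt}+2t$. With probability at least $1-e^{-t}$, a centered Gaussian vector $g$ satisfies $\|g\|^2\le5t\,\mathbb E\|g\|^2$.
- **(F4) Gaussian matrices [9].** Let $G$ be an $m\times r$ standard Gaussian matrix with $m\ge r$. Its extreme singular values have expectations in $[\sqrt m-\sqrt r,\sqrt m+\sqrt r]$. A function of $G$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$, and likewise from below.
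- **(F5) Martingale moments [10, 24].** A finite real martingale starting at $0$ satisfies $\mathbb E|M_{\rm end}|\le O(1)\,\mathbb E(\sum_\ell|\Delta M_\ell|^2)^{1/2}$. One with values in $L_\rho$, $\rho\ge2$, satisfies $\mathbb E\|M_{\rm end}\|^2\le(\rho-1)\sum_\ell\mathbb E\|\Delta M_\ell\|^2$. The latter also applies to $\ell_\rho(\ell_2)$, which embeds isometrically in $L_\rho$.

## A Proof of Theorem 3.2

**Lemma A.1 (Halving light rows).** Let $\rho>0$ and $0<\eta\le1$. For $\ell<L$, let $H_\ell\subseteq\{i\in I_\ell:2^\ell s_i\le\rho\}$ be determined by the signs of earlier levels and by randomness independent of all signs. Put
$$M_\ell=\sum_{l<\ell}\sum_{i\in H_l}\xi_{i,l}2^lu_iu_i^\top .$$
Then $\Pr[\max_{\ell\le L}\|M_\ell\|>\eta]\le3r\exp(-\eta^2/(25\rho))$.

*Proof.* Reveal the signs one at a time, level by level. The increments have norm at most $\rho$. The predictable quadratic variation is dominated by $\sum_iV_i$, where
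$$V_i=\sum_{l<L:\ 2^ls_i\le\rho}4^l\,\mathbf 1[i\in I_l]\,s_i\,u_iu_i^\top .$$
The $V_i$ are independent. Summing geometric series gives $\|V_i\|\le2\rho^2$ and $\mathbb EV_i\preceq2\rho\,u_iu_i^\top$. By (F1), $\|\sum_iV_i\|\le12\rho$ except with probability $r2^{-6/\rho}$. Now apply (F2) with $v=12\rho$. ∎

*Proof of Theorem 3.2.* Apply Lemma A.1 to the two families
$$H_\ell=\{i\in J_\ell:\hat x_{i,\ell}<\phi,\ 2^\ell s_i\le2\phi\},\qquad H'_\ell=\{i\in K_\ell:\hat x_{i,\ell}<\psi,\ 2^\ell s_i\le2\psi\}.$$
Except with probability $6re^{-1/(50\psi)}$, the resulting martingales satisfy $\|M_L\|\le\varepsilon$ and $\max_\ell\|M'_\ell\|\le1$.

Let $Z_\rho$ be the set of $i$ such that $i\in I_\ell$ and $2^\ell s_i\ge\rho$ for some $\ell$. Indices belong to $Z_\rho$ independently, each with probability at most $s_i/\rho$. Also $\mathbb E|I_L|\le1$. By (F1), except with probability $3\cdot2^{-6/\psi}$,
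$$|Z_{\psi/16}|\le b,\qquad |Z_{\phi/16}|\le96(d+1)/\phi,\qquad |I_L|\le6/\phi .$$
For small $c$, the exceptional probabilities so far total at most $\delta/2$.

The set $K_\ell$ is independent of the fresh randomness of level $\ell$. So, except with further probability $\delta/2$, the setup succeeds and (2) holds at every level where $K_\ell$ is admissible. Assume all these events.

We show by induction that every $K_\ell$ is admissible. Suppose (2) holds at all levels $l<\ell$. At those levels, for $\rho\in\{\phi,\psi\}$,
$$\hat x_{i,l}<\rho\ \Rightarrow\ 2^ls_i\le2\rho,\qquad\quad \hat x_{i,l}\ge\rho\ \Rightarrow\ 2^ls_i\ge\rho/16 .$$
The second implication gives $I_\ell\setminus K_\ell\subseteq Z_{\psi/16}$. The first gives $K_{l+1}=H'_l\cap I_{l+1}$, and telescoping yields
$$I+M'_\ell=2^\ell\sum_{i\in K_\ell}u_iu_i^\top+\sum_{l<\ell}2^l\sum_{i\in K_l\setminus H'_l}u_iu_i^\top .$$
The left side is at most $2I$, so $K_\ell$ is admissible.

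Thus (2) holds at all levels. Since $J_\ell\subseteq K_\ell$, the same telescoping gives $\sum_{i\in S}w_iu_iu_i^\top=I+M_L$, which proves (1). Finally, $S\subseteq Z_{\phi/16}\cup I_L$ gives the size bound. ∎

## B Omitted Proofs in Section 4

### B.1 Communication lower bound for VRLR coreset construction

We use the usual protocol model, in which the transcript so far determines who speaks next. We may assume that $|S|\le m$ always holds, by replacing larger outputs with the empty set. Set $w_i=0$ for $i\notin S$.

We start with an anti-concentration bound that survives conditioning on a rectangle.

**Lemma B.1 (Matrix products on rectangles).** There is a constant $c_0\in(0,1/64]$ with the following property. Let $t\ge200$ and $q\ge1$ be integers, and let $N_0=tq$. Let $Y,Y'$ be independent standard Gaussian $N_0\times q$ matrices. Fix matrices $Y_0,Y_0',B$ and a diagonal matrix $\Sigma\succeq I/e$, and let $\mathcal E$ be the event
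$$\|(Y+Y_0)^\top\Sigma(Y'+Y'_0)-B\|_F\le c_0q\sqrt{N_0}.$$
For all measurable sets $\mathcal A,\mathcal B$,
$$\Pr[\mathcal E,\ Y\in\mathcal A,\ Y'\in\mathcal B]\le\tfrac1{10}\Pr[Y\in\mathcal A]\Pr[Y'\in\mathcal B]+e^{-c_0N_0q}.$$

*Proof.* We may assume that both sets have measure at least $e^{-c_0N_0q}$. Let $\vartheta$ be the conditional probability of $\mathcal E$ on $\mathcal A\times\mathcal B$. Independently draw $Y$ conditioned on $\mathcal A$ and $Y'_1,\dots,Y'_t$ conditioned on $\mathcal B$. By Jensen's inequality, all $t$ pairs $(Y,Y'_l)$ satisfy $\mathcal E$ with probability at least $\vartheta^t$. In that case
$$\|Y^\top\Sigma Z-B'\|_F\le c_0N_0\sqrt q,\tag{4}$$
where $Z=[Y'_1+Y_0',\dots,Y'_t+Y'_0]$ is $N_0\times N_0$ and $B'$ is determined by $Z$.

Call $Z$ *good* if at least $a=\lceil N_0/100\rceil$ of its singular values are at least $\sqrt{N_0}/4$. Let $F$ denote Frobenius distance to the matrices of rank at most $N_0/50$. The shift $[Y'_0,\dots,Y'_0]$ has rank at most $q\le N_0/100$. So if $Z$ is not good, then $F([Y'_1,\dots,Y'_t])\le N_0/4$.

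For an unconditioned Gaussian $N_0\times N_0$ matrix $G$,
$$\mathbb EF(G)\ge\mathbb E\|G\|_F-\sqrt{N_0/50}\;\mathbb E\|G\|\ge N_0-1-2N_0/\sqrt{50}\ge N_0/2 .$$
By (F4), $\Pr[F(G)\le N_0/4]\le e^{-N_0^2/32}$. Conditioning the $t$ blocks on $\mathcal B$ multiplies probabilities by at most $e^{c_0N_0^2}$. Hence $Z$ fails to be good with probability at most $e^{-N_0^2/64}\le10^{-t}/2$.

Now fix a good $Z$. Let $V$ contain the top $a$ left singular vectors of $\Sigma Z$. Their singular values are at least $\sqrt{N_0}/(4e)$, so (4) confines $Y^\top V$ to a ball of radius $40e\,c_0\sqrt{aq}$ in dimension $aq$. A ball of radius $\rho\sqrt{aq}$ has standard Gaussian measure at most $(\sqrt e\,\rho)^{aq}$, by multiplying its volume by the maximum density. After conditioning on $\mathcal A$, (4) therefore has probability at most $(180c_0e^{100c_0})^{aq}$. Since $aq\ge t/100$, this is at most $10^{-t}/2$ for small $c_0$.

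Thus $\vartheta^t\le10^{-t}$. ∎

**The hard distribution.** Let $h$ be the largest power of two with $h\le\max\{1,T/4\}$. Choose $h$ *left* parties and $h$ *right* parties, and use $d_0=\lfloor d/T\rfloor$ columns of each. All other columns and the labels are zero. Put
$$p=hd_0\ge d/16,\quad q=\lfloor p/2\rfloor\ge p/3,\quad t=\Big\lfloor\Big(\frac{c_0}{400\varepsilon}\Big)^2\Big\rfloor,\quad N_0=tq,\quad N=2N_0,\quad \kappa=\frac Nn .$$
By the choice of $\varepsilon_0$, we may assume that $t$ exceeds any required constant. Then $N=\Theta(d/\varepsilon^2)$, $N\ge d+2$ and $\kappa\le1/1000$. Let $O=H\otimes I_{d_0}$, where $H$ is an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$.

The rows are independent. For row $i$, draw $\sigma_i$ with density $\kappa/s$ on $(\kappa,1]$ and with the remaining mass, which exceeds $1/2$, at $\kappa$. Draw independent standard Gaussians $v_i,z_i,z'_i\in\mathbb R^p$. The left and right parts of the row are
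$$x_i=\sqrt{1-\sigma_i}\,v_i+\sqrt{\sigma_i}\,z_i,\qquad x'_i=\sqrt{1-\sigma_i}\,O^\top v_i+\sqrt{\sigma_i}\,z'_i .$$
Note that $\mathbb E\sigma_i\le2\kappa$. The *planted* set $\mathcal P=\{i:\sigma_i\ge1/e\}$ contains each index independently with probability $\kappa$.

Each party clips its entries to $[-n,n]$, rounds them to multiples of $n^{-12}$, and scales them to integers. Fix the randomness of the scheme so that it succeeds with probability at least $0.9$ on this distribution. The transcript $\Pi$ then takes at most $2^\Lambda$ values and determines $(S,w)$.

**Lemma B.2 (Many planted rows must be selected).** If $\Lambda\le c_0N_0q$, then with probability at least $3/4$ the scheme succeeds and $|S\cap\mathcal P|\ge0.4N$.

*Proof.* Put $\tilde z_i=-Oz'_i$ and $\zeta_i=x_i-Ox'_i=\sqrt{\sigma_i}(z_i+\tilde z_i)$. Define
$$\Gamma=\sum_i\zeta_i\zeta_i^\top,\qquad \Delta=\sum_i(w_i-1)\zeta_i\zeta_i^\top .$$
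We have $\mathbb E\|\Gamma\|_F^2\le16N^2p+8Np(p+2)\le24N^2p$. Hence $\|\Gamma\|_F\le50N\sqrt p$ with probability at least $0.99$. Also with probability at least $0.99$, no entry is clipped and every rounded row has norm at least $n^{-2}$ before scaling. Assume these two events and success.

Let $\bar\Gamma,\bar\Delta$ be the corresponding matrices for the rounded rows. Since $\zeta_i$ is a fixed linear function of the row, the coreset property gives $-\varepsilon\bar\Gamma\preceq\bar\Delta\preceq\varepsilon\bar\Gamma$. Therefore $\operatorname{tr}[(\varepsilon\bar\Gamma-\bar\Delta)(\varepsilon\bar\Gamma+\bar\Delta)]\ge0$, that is, $\|\bar\Delta\|_F\le\varepsilon\|\bar\Gamma\|_F$.

Taking traces in the coreset inequality for the full rows gives $\sum_iw_i\le2n^8$. So undoing the rounding changes both matrices by $O(1/n)$ in Frobenius norm. By the choice of $t$,
$$\|\Delta\|_F\le50\varepsilon N\sqrt p+O(1/n)\le c_0q\sqrt{N_0}.\tag{5}$$

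We next bound the probability that (5) holds and $|\mathcal P\setminus S|\ge N_0$. Fix all $\sigma_i$ and $v_i$, and a transcript $\pi$ whose output omits at least $N_0$ planted rows. Consider the first $N_0$ such rows. Let $Y$ collect coordinates $1,\dots,q$ of their vectors $z_i$. Let $Y'$ collect coordinates $q+1,\dots,2q$ of their vectors $\tilde z_i$. Fix all other coordinates of all $z_i$ and $\tilde z_i$.

The left inputs now depend only on $Y$, and the right inputs only on $Y'$. Hence $\{\Pi=\pi\}$ is a rectangle in $(Y,Y')$. With the weights given by $\pi$, the corresponding $q\times q$ block of $\Delta$ equals
$$B-(Y+Y_0)^\top\Sigma(Y'+Y_0')$$
for fixed $B,Y_0,Y_0'$ and $\Sigma=\operatorname{diag}(\sigma_i)\succeq I/e$. Apply Lemma B.1, integrate over the fixed coordinates, and sum over $\pi$. The probability in question is at most $0.1+2^\Lambda e^{-c_0N_0q}\le0.11$.

Finally, $|\mathcal P|\ge0.9N$ with probability at least $0.99$ by Chebyshev's inequality. So with probability at least $0.9-0.02-0.11-0.01>3/4$, the scheme succeeds and $|S\cap\mathcal P|\ge0.9N-N_0=0.4N$. ∎

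**Lemma B.3 (Planted rows are expensive to find).**
$$\mathbb E|S\cap\mathcal P|\le N/50+O\big(\sqrt{\log(2h)/h}\big)\,\Lambda .$$

*Proof.* Write $\mathcal D=(\sigma_i,v_i)_{i\le n}$. Given $\mathcal D$, the input of each party is a function of its own coordinates of the $z_i$ or $z_i'$. These blocks of coordinates are independent. By the rectangle property, they remain independent given any prefix of the transcript. Define
$$\mu_i=\mathbb E[z_i\mid\mathcal D,\Pi],\qquad \mu_i'=\mathbb E[z'_i\mid\mathcal D,\Pi],\qquad Q_i=\mu_i^\top O\mu'_i .$$

*Step 1: interpolation.* Let $f_i(s)=\Pr[i\in S\mid\sigma_i=s]$. Then $f_i(s)=\mathbb E[\Phi(x_i,x_i')\mid\sigma_i=s]$ for a bounded function $\Phi$ that does not depend on $s$. Given $\sigma_i=s$, the two parts of the row are standard Gaussian with cross-covariance $(1-s)O$. For smooth $\Phi$, Gaussian interpolation followed by integration by parts in $z_i,z_i'$ gives
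$$f_i'(s)=-\sum_{k,l}O_{kl}\,\mathbb E[\partial_{x_k}\partial_{x'_l}\Phi\mid\sigma_i=s]=-\frac1s\,\mathbb E[\Phi\cdot z_i^\top Oz'_i\mid\sigma_i=s].$$
The integrated form of this identity extends to bounded measurable $\Phi$ by approximation, because the row has a density for each $s\in[\kappa,1]$.

The last expectation equals $\mathbb E[\mathbf 1_{i\in S}\,z_i^\top Oz_i'\mid\sigma_i=s]$. By conditional independence, this is $\mathbb E[\mathbf 1_{i\in S}\,Q_i\mid\sigma_i=s]$. Since $\sigma_i$ has density $\kappa/s$,
$$\sup_sf_i(s)\le f_i(\kappa)+\int_\kappa^1\mathbb E\big[|Q_i|\ \big|\ \sigma_i=s\big]\frac{ds}s\le f_i(\kappa)+\frac{\mathbb E|Q_i|}\kappa .$$
The atom at $\kappa$ gives $\sum_if_i(\kappa)\le2\,\mathbb E|S|\le n/50$. Hence
$$\mathbb E|S\cap\mathcal P|\le\kappa\sum_i\sup_sf_i(s)\le N/50+\sum_i\mathbb E|Q_i|.\tag{6}$$

*Step 2: one row.* Fix $i$ and $\mathcal D$. Let $a_\ell$ and $a'_\ell$ be the conditional means of $z_i$ and $z'_i$ after $\ell$ bits. They are martingales starting at zero. A bit sent by a party changes only that party's block, and a bit sent by the server changes nothing. In particular, $a_\ell^\top Oa_\ell'$ is a martingale ending at $Q_i$.

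Let $\rho=2+\ln h$. For a vector with $h$ blocks, put $\|x\|_*=(\sum_j\|x^{(j)}\|^\rho)^{1/\rho}$, which is at least the norm of each block. The sum of squared increments of $a_\ell^\top Oa'_\ell$ is at most
$$\max_\ell\|Oa'_\ell\|_*^2\sum_\ell\|\Delta a_\ell\|^2+\max_\ell\|O^\top a_\ell\|_*^2\sum_\ell\|\Delta a'_\ell\|^2.\tag{7}$$
Since $\Delta a_\ell'$ is supported on one block, every block of $O\Delta a'_\ell$ has norm $\|\Delta a_\ell'\|/\sqrt h$. Doob's inequality, (F5) and orthogonality of martingale increments give
$$\mathbb E\max_\ell\|Oa'_\ell\|_*^2\le4(\rho-1)h^{2/\rho-1}\sum_\ell\mathbb E\|\Delta a'_\ell\|^2\le\frac{4e^2\rho}h\,\mathbb E\|\mu_i'\|^2 .$$
The same argument applies to $O^\top a_\ell$. Apply the first part of (F5) and Cauchy–Schwarz to (7), then average over $\mathcal D$:
$$\mathbb E|Q_i|\le O\big(\sqrt{\rho/h}\big)\,\mathbb E\big(\|\mu_i\|^2+\|\mu'_i\|^2\big).\tag{8}$$

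*Step 3: all rows.* Let $z$ be a standard Gaussian vector, $\mathcal E$ an event, and $\mu=\mathbb E[z\mid\mathcal E]$. Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbb E[e^{\langle\mu,z\rangle}\mid\mathcal E]\le e^{\|\mu\|^2/2}/\Pr[\mathcal E],$$
so $\|\mu\|^2\le2\ln(1/\Pr[\mathcal E])$. Given $\mathcal D$, apply this to the concatenation of all $z_i,z'_i$ and the events $\{\Pi=\pi\}$. The entropy of $\Pi$ is at most $\Lambda\ln2$, and therefore
$$\sum_i\mathbb E(\|\mu_i\|^2+\|\mu_i'\|^2)\le2\Lambda\ln2 .$$
Together with (6) and (8), this proves the lemma. ∎

*Proof of Theorem 4.1(a)–(c).* If $\Lambda>c_0N_0q$, then $\Lambda=\Omega(d^2/\varepsilon^2)$ and all three claims hold. Otherwise Lemma B.2 applies. It gives $m\ge0.4N$, which is (c). It also gives $\mathbb E|S\cap\mathcal P|\ge0.3N$, so (a) follows from Lemma B.3 and $h=\Theta(T)$.

For (b), the case $T=2$ follows from (a). If $T\ge3$, at least $T/3$ parties hold only zeros. The output of such a party is determined by the history of its channel. Counting the direction of each bit, there are at most $4^{N/10+1}$ histories with at most $N/10$ bits.

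By (F1), a fixed set of size at most $n/100$ contains $0.4N$ planted rows with probability at most $2^{-0.4N}$. So the probability that some all-zero party outputs such a set after at most $N/10$ bits is at most $4T\,2^{-0.2N}<3/4$. By Lemma B.2, there is an input on which all these parties exchange more than $N/10$ bits. Hence $\Lambda\ge TN/30$. ∎

*Proof of Theorem 4.1(d).* In the INDEX problem, Alice has $M\in\{0,1\}^{p\times p}$ and Bob has $(k,l)$. Bob must find $M_{kl}$ with probability $2/3$ from one message. This requires $\Omega(p^2)$ bits, even with shared randomness [18]. Let
$$B=\begin{pmatrix}I_p&e_le_k^\top\\ M&I_p-e_ke_k^\top\end{pmatrix},\qquad v=\begin{pmatrix}0\\e_k\end{pmatrix}.$$
Draw shared uniform $g_1,\dots,g_n\in[n^2]^{2p}$ and $i^*\in[n]$, independently of the scheme's randomness. Let row $i$ of the data be $g_i^\top B+\mathbf 1[i=i^*]v^\top$. Alice knows the left $p$ columns and sends the messages of the left parties. Bob knows all other columns and computes $S$.

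If $M_{kl}=0$, then $\theta=(e_l,\,-e_k-Me_l)$ satisfies $B\theta=0$ and $v^\top\theta=-1$. Only row $i^*$ has positive loss at $\theta$, so $\Pr[i^*\in S]\ge0.9$.

If $M_{kl}=1$, then $v^\top=g^\top B$ for the integer vector $g=(M^\top e_k,-e_k)$, which has $\|g\|_1\le p+1$. Shifting $g_{i^*}$ by $g$ changes its law by at most $(p+1)/n^2\le0.01$ in total variation. Without the shift, the data are independent of $i^*$. Hence $\Pr[i^*\in S]\le0.02$.

Bob therefore solves INDEX, and $\Lambda=\Omega(p^2)=\Omega(d^2)$. ∎

### B.2 Proof of Theorem 4.2

*Proof of Lemma 4.4.* Let $W$ be an orthonormal basis of the column space of $B$, with rows $\omega_i$, and put $Y=GW$. Then $P$ projects onto the column space of $Y$, which almost surely has dimension $r$. Decompose
$$g_i=Y\omega_i+\eta_i,\qquad \eta_i=G(I-WW^\top)e_i .$$
The vector $\eta_i\sim N(0,(1-\beta_i)I)$ is independent of $Y$, and
$$\|Pg_i\|^2=\|Y\omega_i\|^2+2\langle Y\omega_i,\eta_i\rangle+\|P\eta_i\|^2 .$$
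The outer terms are distributed as $\beta_i\chi^2_{m_0}$ and $(1-\beta_i)\chi^2_r$. Their means sum to $r+\beta_i(m_0-r)$. Given $Y$, the middle term is at most $2\sqrt{2t}\,\|Y\omega_i\|$ in absolute value with probability at least $1-2e^{-t}$. Using (F3) for the outer terms, with probability at least $1-6e^{-t}$,
$$\big|\|Pg_i\|^2-r-\beta_i(m_0-r)\big|=O\big(\sqrt{\beta_im_0t}+\sqrt{rt}+t\big)\le\frac{\beta_im_0}8+O(\sqrt{rt}+t).$$
Divide by $m_0-r\ge m_0/2$. ∎

By Theorem 3.2, it remains to give two score estimators with the stated costs.

*Proof of Theorem 4.2(a).* Fix an admissible $K$ in Algorithm 2, and condition on $\{g_i:i\in I_\ell\setminus K\}$. Multiplication by $Q^\top$ removes the contribution of these columns. Thus
$$Q^\top Y_\ell=GB,\qquad B=\begin{pmatrix}A\\2^{\ell/2}A_K\end{pmatrix},$$
where $G$ is standard Gaussian with $m_0$ rows. The column of $G$ belonging to the row $2^{\ell/2}a_i$ is $Q^\top g_i$.

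Admissibility gives $A^\top A\preceq B^\top B\preceq4A^\top A$. Hence that row has leverage score $\beta_i\in[2^\ell s_i/4,\ 2^\ell s_i]$ in $B$. Apply Lemma 4.4 with $t=O(\lambda)$ and a union bound over $i$. For large $C$, with probability at least $1-\delta/(4L)$,
$$\tfrac98\,2^\ell s_i-\phi/4\le\hat x_{i,\ell}\le\tfrac{15}2\,2^\ell s_i+\phi/4\qquad\text{for all }i\in K.$$
This implies (2). The communication is $L(m_0+b)(d+1)=O(d^2\lambda^2+d^{3/2}\varepsilon^{-2}\lambda^3)$. ∎

*Proof of Theorem 4.2(b).* In the setup, the parties send $GA$ for a Gaussian $G$ with $m_1=O(d+\lambda)$ rows. By (F4), $M=(GA)^\top GA/m_1$ lies between $0.95A^\top A$ and $1.05A^\top A$ with probability at least $1-\delta/8$.

The server draws a Gaussian matrix $G'$ with $m_2=O(\lambda)$ columns and forms $\Theta=(M^+)^{1/2}G'/\sqrt{m_2}$. It sends party $j$ the rows $\Theta^{(j)}$ that correspond to its columns. By (F3), except with further probability $\delta/8$,
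$$\tfrac45s_i\le\|\Theta^\top a_i\|^2\le\tfrac54s_i\qquad\text{for all }i.$$

Let $m_0=\lceil Cd\lambda/\phi\rceil$. At level $\ell$, party $j$ sends $2^{\ell/2}G_\ell A^{(j)}_{I_\ell}\Theta^{(j)}$, where $G_\ell$ is a fresh Gaussian matrix with $m_0+b$ rows. The server adds these messages and removes $I_\ell\setminus K$ as in Algorithm 2. It obtains $Y=\tilde GV$, where $\tilde G$ is standard Gaussian with $m_0$ rows and $V$ has rows $v_i=2^{\ell/2}\Theta^\top a_i$ for $i\in K$. Admissibility gives $\|V\|_F^2\le4r$.

Let $\tilde g_i$ be the $i$-th column of $\tilde G$, and write $Y^\top\tilde g_i/\|\tilde g_i\|^2=v_i+\eta_i$. Given $\tilde g_i$, the vector $\eta_i$ is centered Gaussian with $\mathbb E\|\eta_i\|^2\le4r/\|\tilde g_i\|^2$. By (F3), $\|\eta_i\|^2\le\phi/24$ for all $i\in K$ with probability at least $1-\delta/(4L)$. Since
$$\tfrac12\|v_i\|^2-\|\eta_i\|^2\le\|v_i+\eta_i\|^2\le2\|v_i\|^2+2\|\eta_i\|^2,$$
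the estimates $\hat x_{i,\ell}=3\|v_i+\eta_i\|^2$ satisfy (2), even with additive error $\phi/4$.

The communication is $O(dm_1+dm_2+TL(m_0+b)m_2)=O(d^2+Td\varepsilon^{-2}\lambda^4)$. ∎

### B.3 Finite precision

Assume the conditions of Remark 4.5, and run the schemes with $\delta/2$ in place of $\delta$. Abort if a Gaussian entry exceeds a large power of $n$. The parties absorb the factors $2^{\ell/2}$ into their sketching matrices and round the entries to multiples of $\nu=n^{-C'}$, for a large constant $C'$. Both estimators have additive slack $\phi/4$, so a change of $\nu n^{O(1)}$ in the estimates is harmless.

In scheme (a), every transmitted number now has $O(\log n)$ bits. Write $A=UV$, where $V$ has full row rank. The server's matrix $Q^\top Y_\ell$ equals
$$\left(G\begin{pmatrix}U\\2^{\ell/2}U_K\end{pmatrix}+E\right)V,\qquad\|E\|\le\nu n^{O(1)}.$$
By (F4), the first summand has least singular value at least $1$, except with probability $e^{-\Omega(m_0)}$. The factor $V$ does not affect the column space. So the rank is unchanged and $P$ moves by $O(\|E\|)$, whatever the condition number of $A$.

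In scheme (b), rounding changes $GU$ by at most $\nu n^{O(1)}$, so $M$ remains a spectral approximation. A multiple of $M$ by a factor $n^{O(1)}$ is a positive semidefinite integer matrix with entries at most $n^{O(1)}$. The product of the nonzero eigenvalues of that matrix is a positive integer. Hence every nonzero eigenvalue of $M$ is at least $n^{-O(d)}$, and the entries of $\Theta$ are at most $n^{O(d)}$ in magnitude.

Rounded to multiples of $\nu$, the matrix $\Theta$ takes $O(d^2\lambda)$ units, and $A\Theta$ changes by at most $\nu n^{O(1)}$. The entries of the level messages are multiples of $\nu^2$. After a successful setup, their sums over the parties are at most $n^{O(1)}$ in magnitude. Each party can therefore scale its entries to integers and send them modulo a sufficiently large $n^{O(1)}$, and the server still recovers the sums exactly. ∎

## C Omitted Proof in Section 5

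We use the sensitivity sampling theorem for $k$-means ([12]; see also [14, Theorem D.1]). Suppose $g_i\ge\operatorname{dist}(x_i,\mathcal C)^2/\operatorname{cost}(X,\mathcal C)$ for all $i$ and all $\mathcal C$ of positive cost, and let $G=\sum_ig_i\ge2$. Take $m'\ge C_1\varepsilon^{-2}G(D\log G+\log(1/\delta))$ independent samples with probabilities $g_i/G$ and weights $G/(m'g_i)$, where $C_1$ is an absolute constant. They form an $\varepsilon/3$-coreset with probability at least $1-\delta/3$.

*Proof of Theorem 5.1.* Consider the party $t$ in (3). For every $i'\in B_i$,
$$\operatorname{dist}(x_i,\mathcal C)^2\le2\|x_i-x_{i'}\|^2+2\operatorname{dist}(x_{i'},\mathcal C)^2\le4\tau(\rho_i+\rho_{i'})+2\operatorname{dist}(x_{i'},\mathcal C)^2 .$$
Projecting $\mathcal C$ onto the coordinates of party $t$ shows that $\Delta\le\alpha\operatorname{cost}(X,\mathcal C)$. Averaging over $i'\in B_i$, we find that $g_i^{(t)}$ bounds the sensitivity of $x_i$. So does $g_i=\max_jg_i^{(j)}$. Each party's scores sum to a value between $2$ and $8\alpha\tau+2k$, and hence $2\le G\le8\mathcal G$.

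If any party reports $i$, then so does a party attaining the maximum. The server therefore computes $w_i=\mathcal N_i(\mu g_i)/(\mu g_i)$ for every $i$ where this value is nonzero.

The total count $m'=\sum_i\mathcal N_i(\mu g_i)$ is Poisson with mean $\mu G$. It lies in $(1\pm\varepsilon/3)\mu G$ with probability at least $1-\delta/3$. Given $m'$, the counts are those of $m'$ independent samples with probabilities $g_i/G$. Our weights differ from those of the sampling theorem by the common factor $m'/(\mu G)$. Thus the output is an $\varepsilon$-coreset with probability at least $1-2\delta/3$.

The number of reports from one party is a sum of independent indicators with mean at most $\mu(8\alpha\tau+2k)$. By (F1) and a union bound over the parties, the total is $O(\mu\mathcal G)$ with probability at least $1-\delta/3$. This bounds both the size and the communication. ∎
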